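# Persistent Stratified Attention: Competitive Online KV Caching for Worst-Case Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling approximates one attention output from a few rows of the Key-Value (KV) cache. A generation, however, makes thousands of related calls, and rows already moved to fast memory could serve many of them. We introduce *Persistent Stratified Attention (PSA)*, an online rule that samples from accumulated squared attention weights and keeps its sample between steps.

We compare PSA with any decoder that knows all future weights, keeps $k$ rows and an arbitrary $S$-bit summary, fetches rows adaptively within preset per-step budgets totalling $M$, and has root-mean-square error $\varepsilon$ for all values in the unit ball of $\mathbb R^d$. Let $K=k+S/(d\varepsilon^2)$ and $\gamma\in(0,1]$. On every fixed sequence of weights, revealed one step at a time, PSA keeps $O(K/\gamma^3)$ rows and fetches $O((M+K)/\gamma^3)$ rows in expectation. Its error is at most $(1+\gamma)\beta\varepsilon$, where $\beta=1+O(\sqrt{\log(e/\varepsilon)/d})$. None of these factors depends on the context length or the generation length.

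In sufficiently high dimension, every online decoder needs the factor $\varepsilon^{-2}$ in $K$, up to logarithms. Among linear unbiased samplers with ample memory, the optimal competitive ratio is exactly 2. Rules that use only the current weights can need unboundedly more transfers than PSA under any cache policy.

## 1 Introduction

Long-context decoding is limited by data movement. When the KV cache does not fit in fast memory, each decoding step must fetch rows over a slower link, such as the one between host and GPU [3, 4]. The relevant cost is the number of rows transferred during the whole generation.

There are three common ways to reduce it. *Retrieval* methods fetch the highest-scoring tokens and cache them for later steps [4], but they lose the attention mass outside the selected set. *Compression* methods keep a small summary and fetch nothing [7, 10, 12], but they must commit before the queries are known. *Sampling and hybrid* methods estimate the missing mass [1, 2, 3]. In particular, Stratified Sparse Attention (SSA) of Joshi et al. [1] keeps heavy tokens and samples the rest according to proxy scores. It draws a new sample for every call.

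Joshi et al. ask for a better sampling strategy, and they point out that sparse attention can be composed with compression. A composed decoder could cache rows, merge or quantize them, store earlier outputs, and predict future queries. This raises a question: *can one online sampling rule compete with all such decoders, on every sequence of attention weights?*

We show that it can, with extra memory, when accuracy is required for all bounded values and transfer budgets do not depend on those values. The sampler enlarges its sample only when the current query calls for a substantial addition. The record of these additions then defines values on which every decoder must pay a comparable cost. Our contributions are as follows.

**I. An Online Sampler:** PSA stores one counter per token. It controls the error at every step, with exact weights or, at a loss proportional to the proxy's underestimation, with proxy weights.

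**II. A Guarantee on Every Trace:** PSA matches the transfers of any clairvoyant decoder in our model up to a constant factor and an additive term, using a constant multiple of $k+S/(d\varepsilon^2)$ rows (Theorem 1). The competitor may be biased, nonlinear and adaptive.

**III. Matching Limits:** For $d\gtrsim\varepsilon^{-2}\log N$, where $N$ is the context length, the exchange rate between bits and rows is optimal up to logarithms (Theorem 2). Among linear unbiased samplers with ample memory, the best competitive ratio is 2 (Theorem 3). Adding a cache to SSA does not give a bounded ratio (Proposition 1).

## 2 Related Work

**Sampling for one attention call:** MagicPIG [3], vAttention [2] and SSA [1] correct sampled tokens by their inclusion probabilities. Zharkov et al. [6] implement such estimators through vector search. Li [5] gives per-call certificates and shows that $\Theta(\varepsilon^{-2}\log(1/\delta))$ reads are optimal for worst-case weights at failure probability $\delta$. That lower bound concerns one call and allows no stored summary. Ours applies to each given sequence of calls and allows both a summary and adaptive reads.

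**KV compression and eviction:** H$_2$O [7] retains tokens by accumulated attention, and [8, 9] use randomized eviction. Worst-case space bounds appear in [10, 11]. Haverbeck et al. [12] characterize minimax compression risk through a spectrum that depends on the values. Their bounds exploit favorable values, which ours do not. Their model does not allow a discarded row to be fetched again.

**Paging and stable samples:** Competitive analysis with a larger cache is due to Sleator and Tarjan [13], and our reset step is flush-when-full [14]. Reusing one random number per item is classical sample coordination [16]. Cohen et al. [17] trade the fit of a sample against the changes made to it. Root-sum-of-squares allocation appears in multivariate surveys [18], AdaGrad [19] and online variance reduction [20]. The closest online result is that of Bhattacharya et al. [15], who chase packing and covering constraints with a logarithmic ratio. The variance constraint of an unbiased sampler is an intersection of covering constraints. For this problem we obtain a constant ratio, and Theorem 1 extends the comparison to decoders that are not samplers. Its proof uses the score-function idea behind the van Trees inequality [21].

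## 3 Background and Motivation

### 3.1 Attention Traces

The value matrix $V\in\mathbb R^{N\times d}$ is *admissible* if each row satisfies $\|v_i\|\le1$. A *trace* is a sequence of probability vectors $a_1,\dots,a_T\in\mathbb R^N$. Tokens not yet generated have weight zero. The dense output at step $t$ is
$$o_t=\sum_i a_{ti}v_i=V^\top a_t .$$
The trace and the values are fixed independently of the decoder's random seed. Remark 2 discusses free-running generation.

### 3.2 Decoders with Fast Memory

Slow memory holds the rows of $V$ and is read-only. Computation and access to the weights are free.

**Clairvoyant decoders:** A decoder knows the whole trace and has a random seed. It enters step $t$ with an $S$-bit string $W_t$ and the rows in a set $C_t$. This set is determined by the trace, the seed, $t$ and $W_t$. The decoder fetches further rows adaptively and outputs $\hat o_t$. It then computes $W_{t+1}$ from what it holds and keeps a subset $C_{t+1}$ of its rows. Working space within a step is unlimited. The initial string may be any function of $V$ and the seed, and the initial rows are free.

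We call it a **$(k,S,M)$-decoder with error $\varepsilon$** if there are budgets $m_t$ with $\sum_t m_t\le M$ such that, for every admissible $V$ and every $t$,
$$\mathbb E|C_t|\le k,\qquad \mathbb E[\text{rows fetched at step }t]\le m_t,\qquad \mathbb E\|\hat o_t-o_t\|^2\le\varepsilon^2 .$$
The budgets may depend on the trace but not on $V$. The string can hold quantized values, merged tokens, a recurrent state, precomputed outputs, or the addresses of rows chosen by inspecting their values.

**Online decoders:** A decoder is *online* if its initial state does not depend on the trace and its actions at step $t$ depend on the trace only through $a_1,\dots,a_t$.

### 3.3 Importance Sampling

If row $i$ is selected independently with probability $\pi_i$ and weighted by $a_{ti}/\pi_i$, the estimate is unbiased. Its variance is at most
$$\sum_i a_{ti}^2(1/\pi_i-1). \tag{1}$$
Many choices of $\pi$ make (1) small, so a sample can remain useful after the weights change. A decoder may also ignore a small amount of attention mass. PSA uses both freedoms.

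## 4 Introducing Persistent Stratified Attention (PSA)

PSA keeps a counter $h_i\ge0$ for each token. Define
$$\phi(s)=\min\{2,\sqrt s\},\qquad Y(h)=\sum_i\phi(h_i).$$
The parameters are an error scale $\eta>0$, an oversampling factor $B\ge2$ and a capacity $\Lambda\ge0$. Squares of vectors are taken coordinatewise.

### 4.1 Final Algorithm

> **Algorithm 1: Persistent Stratified Attention**
>
> Set $h=0$ and draw independent uniform $\omega_i\in(0,1)$. At step $t$:
>
> 1. Set $x=a_t/\eta$.
> 2. While $Y(h+x^2)\ge Y(h)+1$, set $h\leftarrow h+x^2$.
> 3. Set $y_i=\phi(h_i)$ and $\pi_i=\min\{1,By_i\}$.
> 4. Set $\mathcal K=\{i:\omega_i\le\pi_i\}$ and fetch the rows of $\mathcal K$ that are not resident.
> 5. Set $r_i=1$ if $\pi_i=1$, and $r_i=\frac B2\big(x_i+y_i+\sqrt{x_i^2+y_i^2}\big)$ otherwise.
> 6. Output $\hat o_t=\sum_{i\in\mathcal K}a_{ti}v_i/r_i$.
> 7. If $Y(h)>\Lambda$, evict all rows and set $h=0$.

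(i) **Lazy budget allocation (Steps 1–2):** A query changes the counters only if it raises $Y$ by at least one. The loop ends because $Y\le2N$. Successive gains are nonincreasing, so binary search finds the number of repetitions.

(ii) **Persistent sampling (Steps 3–4):** Tokens with $\pi_i=1$ form the heavy stratum, and the others are sampled. Between resets the resident set only grows.

(iii) **Correction and reset (Steps 5–7):** A sampled token with $x_i\ll y_i$ has $r_i\approx\pi_i$, the usual correction. An undersampled token receives a smaller weight, which exchanges variance for bias.

The counters depend only on past and present weights. PSA is therefore an online decoder with no value summary.

### 4.2 Theoretical Insights

The test in Step 2 serves two purposes. When it fails, the current sample is accurate.

**Lemma 1.** *For every admissible $V$ and every $t$, we have $\mathbb E\|\hat o_t-o_t\|^2\le(1+2/B)\eta^2$.*

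When it succeeds repeatedly, the queries are expensive for every decoder. For $\varepsilon,\gamma\in(0,1]$, put
$$\beta=1+\frac{\sqrt2+2\sqrt{\ln(1/\varepsilon)}}{\sqrt d},\qquad \eta=\sqrt{1+\gamma}\,\beta\varepsilon. \tag{2}$$
For example, $\beta<1.3$ when $d=256$ and $\varepsilon=0.1$.

**Lemma 2.** *Let $a^{(1)},\dots,a^{(J)}$ be probability vectors, with repetitions allowed. Let $h=\sum_j(a^{(j)}/\eta)^2$, with $\eta$ as in (2), and suppose $Y(h)\ge J$. Consider a randomized procedure that receives $S$ bits of advice, depending on $V$ and its seed, and then reads rows adaptively. Suppose that for every admissible $V$ it reads at most $M'$ rows in expectation and estimates each $V^\top a^{(j)}$ with mean squared error at most $\varepsilon^2$. Then*
$$Y(h)\le\frac{40}{\gamma^2}\Big(M'+\frac S{d\varepsilon^2}\Big).$$

The proof assigns a hidden Gaussian vector to each $a^{(j)}$ and mixes these vectors into the values. The counters normalize the mixture so that values have norm at most about one. The total correlation between outputs and hidden vectors is then $\eta Y(h)$. Each row read removes only a bounded part of it, and an entropy argument bounds what the advice can remove.

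The two lemmas give the main result.

**Theorem 1.** *Let $\varepsilon,\gamma\in(0,1]$ and $K\ge0$. Run PSA with $\eta$ from (2), $B=2/\gamma$ and $\Lambda=80K/\gamma^2$. For every trace and every admissible $V$:*

*(a) The root-mean-square error at each step is at most $(1+\gamma)\beta\varepsilon$.*

*(b) The expected number of rows kept between steps is at most $160K/\gamma^3$.*

*(c) If the trace has a $(k,S,M)$-decoder with error $\varepsilon$ and $k+S/(d\varepsilon^2)\le K$, then*
$$\mathbb E[\text{total rows fetched by PSA}]\le\frac{160}{\gamma^3}(M+K).$$

Taking $M=0$ compares PSA with pure compression.

**Corollary 1.** *Suppose that $k$ rows and $S$ bits suffice to answer a trace with error $\varepsilon$, for all admissible values and without fetching. Then PSA with $K=k+S/(d\varepsilon^2)$ fetches at most $160K/\gamma^3$ rows in expectation, however long the trace is.*

**Remark 1 (Proxy scores).** Suppose only proxy distributions $q_t$ are known, with $a_{ti}\le\rho q_{ti}$. Run PSA on the trace $(q_t)$. Compute the exact unnormalized weights $w_{ti}$ of the resident tokens and return
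$$\hat o_t=\frac{\sum_{i\in\mathcal K}w_{ti}v_i/r_i}{\sum_{i\in\mathcal K}w_{ti}/r_i},$$
with $0/0=0$. The root-mean-square error is at most $2\rho(1+\gamma)\beta\varepsilon$ (Appendix A.3). Parts (b) and (c) hold for the trace $(q_t)$. The bound of [1] is likewise linear in its proxy ratio.

**Remark 2 (Generation).** Reused samples influence later queries through the generated tokens. This feedback does not affect the following bound. Give each layer of a causal transformer an independent seed, and assume its values are admissible. Let $P$ and $\hat P$ be the dense and sparse laws of the text, with next-token laws $p_t$ and $\hat p_t$. Convexity and the chain rule give
$$\mathrm{KL}(P\|\hat P)\le\mathbb E_{\text{text}\sim P}\,\mathbb E_{\text{seeds}}\sum_t\mathrm{KL}(p_t\|\hat p_t).$$
On the right, the text is independent of the seeds. For a fixed text, a layer's weights and values depend only on the seeds of earlier layers, so Theorem 1(a) applies to every call. Suppose the network is stable, in the sense that the inner sum is at most $\Gamma$ times the sum of the squared errors of the calls. Then each call contributes at most $\Gamma(1+\gamma)^2\beta^2\varepsilon^2$, the same bound as for fresh samples of that accuracy.

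## 5 Optimality of PSA

### 5.1 Comparison with Memoryless Rules

Call a rule *memoryless* if the set it attends to at step $t$ has a law determined by $a_t$, and its output is computed from those rows. The sets at different steps may be coupled arbitrarily. With exact scores, this class includes top-$k$, top-$p$, top-$k$ plus uniform sampling, and SSA with fresh or reused random numbers.

**Proposition 1.** *Let $1/\varepsilon$ be a sufficiently large integer and $d\ge\ln(1/\varepsilon)$. Fix $T$ and a memoryless rule with error at most $9\varepsilon$ on all inputs. There is a trace of length $T$, on a sufficiently long context, on which the rule attends to $\Omega(T/\varepsilon)$ distinct rows in expectation. On the same trace, PSA attains error at most $9\varepsilon$ with $O(\varepsilon^{-2})$ expected fetches in total.*

Every distinct row that is not initially resident must be fetched, so no replacement policy closes this gap.

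### 5.2 The Cost of a Summary

Theorem 1 spends about $1/(d\varepsilon^2)$ rows for each bit of the competitor's summary. Allowing the online decoder its own summary does not remove this cost.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le c$ and $m=\lfloor1/(100\varepsilon^2)\rfloor$. Let $N\ge Cm$ be a multiple of $m$, and let $d\ge14m\ln(2N+1)$. For each $T$ there is a distribution on traces such that:*

*(a) For every integer $n\ge1$ and every $\varepsilon'\in(0,1]$, each trace has a $\big(0,\lceil nd\log_2(3/\varepsilon')\rceil,N\lceil T/n\rceil\big)$-decoder with error $\varepsilon'$.*

*(b) Every online decoder with $k+S/d\le cN$ and error $\varepsilon$ on these traces has average total budget at least $cT/(\varepsilon^2\ln N)$.*

For $Q\ge1$, take $n=\lceil Q\varepsilon^2N\ln N\rceil$ and let $n$ divide $T$. An online decoder with $cN$ rows then loses a factor $cQ$ to a summary of $S$ bits, where
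$$S/(d\varepsilon^2)=O\big(QN\log N\log(3/\varepsilon')\big).$$
Thus, in this range of dimensions, a bounded ratio requires memory equivalent to $S/(d\varepsilon^2)$ rows, up to logarithms.

### 5.3 The Sharp Constant for Unbiased Samplers

A decoder is *linear unbiased* if $S=0$, its row choices do not depend on $V$, and it outputs $\sum_i c_{ti}v_i$. The coefficients must be independent of $V$, vanish on rows not held, and satisfy $\mathbb E c_{ti}=a_{ti}$. Within this class a variant of PSA loses nothing in accuracy.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\Lambda>2k$. There is an online linear unbiased decoder with error $\varepsilon$ that keeps at most $\Lambda$ rows in expectation. Whenever the trace has a linear unbiased $(k,0,M)$-decoder with error $\varepsilon$, it fetches at most*
$$\frac{2M}{1-2k/\Lambda}+\Lambda$$
*rows in expectation. Conversely, for each $\delta>0$ there is a $k$ for which no online linear unbiased decoder with error $\varepsilon$ and bounded memory guarantees $(2-\delta)M$ fetches plus a constant independent of $N$ and the trace.*

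## 6 Conclusion

For worst-case values and preset budgets, one online sampling rule is competitive with clairvoyant combinations of retrieval, caching and compression. Its counters determine the sample and also certify a lower bound on every competitor.

The results concern expected row transfers. They do not charge for scoring or for the counters, and we report no experiments. The constant 160 is not optimized. It remains open to compete with decoders whose accuracy or budgets rely on the particular values, and to remove the factor $\rho$ for inexact proxies.

## A Appendix

Entropies and divergences are in nats. We use four standard facts [22].

- **Gaussian concentration.** If $g\sim N(0,I_d/d)$, then $\Pr(\|g\|\ge1+s)\le e^{-ds^2/2}$ for $s\ge0$.
- **Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.
- **Pinsker and superadditivity.** If $Q$ is uniform on sign vectors $\sigma$, then $\sum_l(\mathbb E_P\sigma_l)^2\le2\,\mathrm{KL}(P\|Q)$.
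- **Marton's inequality.** If $Q$ is a product law on $m$ coordinates, then $P$ and $Q$ have a coupling with expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(P\|Q)/2}$.

### A.1 Proof of Lemma 1

Heavy tokens contribute no error, so consider $\mathcal R=\{i:\pi_i<1\}$. For $i\in\mathcal R$, put
$$z_i=\sqrt{x_i^2+y_i^2},\qquad \Delta_i=z_i-y_i,\qquad b_i=x_i-\Delta_i .$$
When Step 2 ends, the nonnegative gains $\phi(h_i+x_i^2)-\phi(h_i)$ sum to less than one. For $i\in\mathcal R$ we have $y_i<1/2$, so $\phi(h_i+x_i^2)<2$ and the gain equals $\Delta_i$. Hence $\sum_{i\in\mathcal R}\Delta_i<1$.

The relation $z_i^2=x_i^2+y_i^2$ gives
$$b_i(x_i+y_i+z_i)=2x_iy_i,\qquad b_i^2=2(z_i-x_i)\Delta_i\le2y_i\Delta_i .$$
Suppose $y_i>0$. The coefficient of $v_i$ in the output has mean $a_{ti}\pi_i/r_i=\eta b_i=a_{ti}-\eta\Delta_i$. Its variance is at most
$$\frac{\eta^2b_i^2}{By_i}\le\frac{2\eta^2\Delta_i}B .$$
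If $y_i=0$, the coefficient is zero and $\eta\Delta_i=a_{ti}$, so the same mean formula and variance bound hold.

The bias therefore has norm at most $\eta$. By independence, the total variance is at most $2\eta^2/B$. ∎

### A.2 Proof of Lemma 2

We first separate the information in the advice from the information in the reads.

**Lemma 3.** *Let $U$ be a random matrix and let $W=W(U)$ take at most $2^S$ values. A deterministic procedure receives $W$ and adaptively reads a set $F$ of rows. Let $P$ be the law of $U$ given $(W,F,U_F)$. Let $Q$ be the prior conditioned only on the observed rows, with $F$ treated as a fixed set. Then $\mathbb E\,\mathrm{KL}(P\|Q)\le S\ln2$.*

*Proof.* For each string $w$, run the procedure with advice $w$ regardless of $U$, and call the transcript $\mathcal T_w$. Whether this run reads exactly a given set $F$ is determined by $U_F$. So the law of $U$ given $\mathcal T_w$ is the corresponding $Q$.

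Put $p_w=\Pr(W=w\mid\mathcal T_w)$. On the event $W=w$, the law $P$ is $Q$ conditioned on that event, and $\mathrm{KL}(P\|Q)=\ln(1/p_w)$. By concavity of $p\ln(1/p)$,
$$\mathbb E\,\mathrm{KL}(P\|Q)=\sum_w\mathbb E\big[p_w\ln(1/p_w)\big]\le H(W)\le S\ln2 .\qquad∎$$

We now prove Lemma 2. The case $J=0$ is trivial. Write $Y=Y(h)$, $y_i=\phi(h_i)$, $\alpha=\gamma/6$ and $\tau=1/\alpha$. Let $A\in\mathbb R^{J\times N}$ have rows $a^{(j)}$.

**Step 1: Hard values.** Define $\theta_i\in\mathbb R^J$ by
$$\theta_{ij}=\frac{y_i}{h_i}\cdot\frac{A_{ji}}\eta,$$
with $\theta_i=0$ if $h_i=0$. Since $h_i=\sum_jA_{ji}^2/\eta^2$ and $y_i\le\sqrt{h_i}$,
$$\|\theta_i\|\le1,\qquad \sum_jA_{ji}\theta_{ij}=\eta y_i. \tag{3}$$
Let $\Theta$ have rows $\theta_i$. Set $U=\Theta G+\sqrt\alpha\,\Xi$, where $G\in\mathbb R^{J\times d}$ and $\Xi\in\mathbb R^{N\times d}$ have independent $N(0,1/d)$ entries. Each row $U_i$ is a centered isotropic Gaussian with $\mathbb E\|U_i\|^2\le1+\alpha$.

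Let $s=2\sqrt{\ln(1/\varepsilon)/d}$ and $R=\sqrt{1+\alpha}\,(1+s)$. The values $v_i=U_i/\max\{R,\|U_i\|\}$ are admissible. Gaussian concentration gives
$$\mathbb E\|U_i-Rv_i\|^2\le(1+\alpha)\int_0^\infty2u\,e^{-d(s+u)^2/2}\,du\le(1+\alpha)\frac{2\varepsilon^2}d .$$

Run the procedure on these values. Its advice is a function of $U$, and its reads can be simulated by reading rows of $U$. Multiply its estimates by $R$ and collect them as the rows of $\hat O$. By Minkowski's inequality, each row of $\hat O-AU$ has root-mean-square norm at most
$$R\varepsilon+\sqrt{2(1+\alpha)/d}\;\varepsilon=\sqrt{1+\alpha}\,\beta\varepsilon .$$
Using $J\le Y$ and (2),
$$\mathbb E\|\hat O-AU\|_{\rm F}^2\le\frac{1+\alpha}{1+\gamma}\,\eta^2Y. \tag{4}$$

**Step 2: Uncertainty after a fixed set of reads.** Fix $F\subseteq[N]$. A column of $\sqrt d\,U$ has the form $u=\Theta g+\sqrt\alpha\,\xi$, with $g$ and $\xi$ standard Gaussian. Put
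$$e=Au-\mathbb E[Au\mid u_F],\qquad \Sigma_F=\mathbb E[ee^\top],\qquad \psi=g-\alpha^{-1/2}\sum_{i\in F}\theta_i\xi_i .$$
Direct calculation gives
$$\mathbb E[u_i\psi]=\theta_i\mathbf 1\{i\notin F\},\qquad \mathbb E\|\psi\|^2\le J+|F|/\alpha .$$
In particular, $\psi$ is independent of $u_F$. Therefore row $j$ of $L=\mathbb E[e\psi^\top]$ equals $\sum_{i\notin F}A_{ji}\theta_i^\top$. By (3) and $y_i\le2$,
$$\|L\|_{\rm F}^2\le J,\qquad \operatorname{tr}L=\eta\sum_{i\notin F}y_i\ge\eta(Y-2|F|). \tag{5}$$

Let $D=\Sigma_F(\Sigma_F+\tau I)^{-1}$. Then $\operatorname{tr}L=\mathbb E\langle\psi,(I-D)e\rangle+\operatorname{tr}(DL)$. Cauchy–Schwarz yields
$$(\operatorname{tr}L)^2\le\Big(J+\frac{|F|}\alpha+\frac J\tau\Big)\Big(\mathbb E\|(I-D)e\|^2+\tau\|D\|_{\rm F}^2\Big).$$
If $\lambda_j$ are the eigenvalues of $\Sigma_F$, the second factor equals
$$\sum_j\frac{\tau\lambda_j}{\lambda_j+\tau}\le\tau\ln\det(I+\Sigma_F/\tau).$$
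Apply $p^2/q\ge2p-q$ with $p=\operatorname{tr}L/\eta$ and $q=(1+\alpha)J+|F|/\alpha$. Together with (5) and $J\le Y$, this gives
$$\tau\ln\det(I+\Sigma_F/\tau)\ge\eta^2\big[(1-\alpha)Y-(4+1/\alpha)|F|\big]. \tag{6}$$

**Step 3: Advice and adaptivity.** Fix the seed and a transcript, and let $P,Q$ be as in Lemma 3. The matrix $\hat O$ is now constant. Under $Q$, the $d$ columns of $AU$ are independent Gaussians with covariance $\Sigma_F/d$. For $f=\|\hat O-AU\|_{\rm F}^2$, Gaussian integration gives
$$\mathbb E_Q\exp\Big(-\frac d{2\tau}f\Big)\le\det(I+\Sigma_F/\tau)^{-d/2},$$
with equality when $\hat O=\mathbb E_Q[AU]$. By Donsker–Varadhan,
$$\mathbb E_Pf\ge\tau\ln\det(I+\Sigma_F/\tau)-\frac{2\tau}d\,\mathrm{KL}(P\|Q).$$
Average over transcripts and seeds. Using (4), (6), Lemma 3 and $\mathbb E|F|\le M'$, we obtain
$$\Big(1-\alpha-\frac{1+\alpha}{1+\gamma}\Big)Y\le\Big(4+\frac1\alpha\Big)M'+\frac{2S\ln2}{\alpha d\eta^2}.$$
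The coefficient on the left is $(\gamma-\alpha(2+\gamma))/(1+\gamma)\ge\gamma/4$. Since $\eta\ge\varepsilon$, the right side is at most $(10/\gamma)\big(M'+S/(d\varepsilon^2)\big)$. ∎

### A.3 Proof of Theorem 1 and Remark 1

Part (a) is Lemma 1 with $B=2/\gamma$. For (b), note that $Y(h)\le\Lambda$ between steps. The expected number of resident rows is thus at most $B\Lambda=160K/\gamma^3$.

For (c), divide the trace into phases that end at resets. These phases depend only on the trace. Within a phase the resident set only grows, so its expected fetch count is at most $BY$, where $Y$ is the last value of $Y(h)$ before the reset or the end of the trace.

Consider a completed phase $I$. List the weight vectors used in its $J$ counter updates. Each update raised $Y(h)$ by at least one, so $Y\ge J$.

During $I$, the competitor is a procedure of the kind in Lemma 2. Its advice is the string it holds when $I$ begins. Its reads are the rows it holds then, followed by those it fetches during $I$. With $m(I)=\sum_{t\in I}m_t$, the lemma gives
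$$Y\le\frac{40}{\gamma^2}\big(K+m(I)\big)\le\frac Y2+\frac{40}{\gamma^2}m(I),$$
where the second inequality uses $Y>\Lambda$. Hence $BY\le160\,m(I)/\gamma^3$. An unfinished last phase costs at most $B\Lambda$. Summing proves (c).

For Remark 1, fix $t$ and put
$$\hat n=\sum_{i\in\mathcal K}a_{ti}v_i/r_i,\qquad \hat D=\sum_{i\in\mathcal K}a_{ti}/r_i .$$
Apply Lemma 1 on the trace $(q_t)$ to the admissible values $a_{ti}v_i/(\rho q_{ti})$, and then to the scalars $a_{ti}/(\rho q_{ti})$, with $0/0=0$. Both $\hat n-o_t$ and $\hat D-1$ have root-mean-square norm at most $\rho(1+\gamma)\beta\varepsilon$. The claim follows from $\|\hat o_t\|\le1$ and
$$\hat o_t-o_t=(\hat n-o_t)-(\hat D-1)\hat o_t .\qquad∎$$

### A.4 Proof of Proposition 1

Let $\ell=1/\varepsilon$ and $n=2\ell^2$. Partition the tokens uniformly at random into a set $D_0$ of size $n-\ell$ and sets $D_1,\dots,D_T$ of size $\ell$. Let $a_t$ be uniform on $D_0\cup D_t$.

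A decoder that keeps $D_0$ and ignores the other tokens has error at most $\varepsilon/2$ and never fetches. Apply Theorem 1 with $\gamma=1$ and $K=n$. Since $\beta<4.5$, PSA has error at most $9\varepsilon$ and makes $O(\varepsilon^{-2})$ expected fetches.

Next apply Lemma 2 to one step of the memoryless rule, with values outside the support fixed to zero. Use tolerance $9\varepsilon$, $\gamma=1$ and $S=0$, so that $9\varepsilon\le\eta\le58\varepsilon$. Take $J=\lfloor\eta^{-2}\rfloor$ copies of $a_t$. Then $Y=\min\{2n,\sqrt J/\eta\}\ge J$. The rule must therefore attend to at least $J/40=\Omega(\varepsilon^{-2})$ tokens of the support in expectation.

Given $a_t$, the set $D_t$ is a uniformly random $\varepsilon/2$ fraction of the support. So the rule attends to $\Omega(1/\varepsilon)$ tokens of $D_t$ on average. The sets $D_t$ are disjoint, and some partition attains at least the average total. ∎

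### A.5 Proof of Theorem 2

Split the tokens into $m$ groups of size $N/m$. At each step, independently choose one uniform token from each group and give each chosen token weight $1/m$.

For (a), the decoder reads all rows once every $n$ steps. It stores the next $n$ outputs, rounded to an $\varepsilon'$-net of the unit ball of size at most $(3/\varepsilon')^d$.

For (b), let $V$ have independent uniform entries in $\{\pm1/\sqrt d\}$. Fix a step, and let $X$ be its set of chosen tokens. Let $F_1$ be the set fetched at this step, $F=C_t\cup F_1$, and $\nu=\mathbb E|F_1|$. It suffices to show that $\nu=\Omega(m/\ln N)$. All posteriors and information quantities below are also conditioned on the seed and the earlier queries, which are independent of $(V,X)$.

**The posterior mean.** Let $\mu=\mathbb E[V\mid W_t,F,V_F,X]$ and $f(X)=\|\sum_{i\in X}\mu_i\|$. Given $X$, a transcript says exactly that $W_t=w$ and that certain rows have certain values. Since $X$ is independent of $V$, the matrix $\mu$ is determined by $(V,F_1)$. Lemma 3 with Pinsker's inequality, and then Jensen's inequality, give
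$$\mathbb E\|\mu\|_{\rm F}^2\le k+\nu+2S/d,\qquad \mathbb E\Big\|\sum_i\mu_i\Big\|^2\le N. \tag{7}$$

The variable $Z=\|\sum_{i\in X}v_i\|$ satisfies $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$. Hölder's inequality gives $\mathbb EZ\ge\sqrt{m/3}$. The posterior mean minimizes squared error, so $\mathbb E\|\sum_{i\in X}(v_i-\mu_i)\|^2\le m^2\varepsilon^2$. Consequently
$$\mathbb Ef(X)\ge\sqrt{m/3}-m\varepsilon\ge0.47\sqrt m. \tag{8}$$

**An independent query.** Comparing the law of $F_1$ with the law proportional to $N^{-|F_1|}$ gives
$$I(X;V,F_1)\le H(F_1)\le\nu\ln N+1 .$$
Apply Marton's inequality conditionally on $(V,F_1)$. It gives a query $X'$ with the same law as $X$, independent of $(V,F_1)$, such that
$$\mathbb E\,d_H(X,X')\le\sqrt{m(\nu\ln N+1)/2}. \tag{9}$$
Since $X'$ is independent of $\mu$, splitting into mean and variance and using (7) gives
$$\mathbb Ef(X')^2\le\frac mN\,(m+k+\nu+2S/d). \tag{10}$$

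**Comparing the two queries.** Let $\kappa(V)$ be the maximum of $\|V^\top\sigma\|/\|\sigma\|$ over nonzero $\sigma\in\{0,\pm1\}^N$ with at most $2m$ nonzero entries. For each such $\sigma$, the coordinates of $\sqrt d\,V^\top\sigma/\|\sigma\|$ are independent and 1-sub-Gaussian. Such a coordinate $\zeta$ satisfies $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. Hence
$$\mathbb E\exp\big(d\kappa(V)^2/4\big)\le(2N+1)^{2m}2^{d/2}.$$
By Jensen's inequality, $\mathbb E\kappa(V)^2\le8/14+2\ln2<2$. Since $\kappa^2$ is convex, also $\mathbb E\kappa(\mu)^2<2$.

We have $f(X)\le f(X')+\kappa(\mu)\sqrt{2d_H(X,X')}$. Taking expectations and using Cauchy–Schwarz with (8)–(10),
$$0.47\le\sqrt{\frac{m+k+\nu+2S/d}N}+2\Big(\frac{\nu\ln N+1}{2m}\Big)^{1/4}.$$
For small $c$ and large $C$, this fails if $\nu\le10^{-4}m/\ln N$. Each step's budget bounds its expected fetches for every $V$, so summing over steps proves (b). ∎

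### A.6 Proof of Theorem 3

Suppose a linear unbiased decoder with error $\varepsilon$ holds row $i$ during step $t$ with probability at most $p_i$. Averaging over values $v_i=\pm e_1$ with independent signs gives $\sum_i\operatorname{Var}(c_{ti})\le\varepsilon^2$. Cauchy–Schwarz gives $a_{ti}^2\le p_i\,\mathbb Ec_{ti}^2$. Thus
$$\sum_ia_{ti}^2(1/p_i-1)\le\varepsilon^2, \tag{11}$$
where terms with $a_{ti}=0$ are omitted.

**Upper bound.** Use $\pi_i=\min\{1,\sqrt{h_i}\}$ and the persistent sample of Algorithm 1. At step $t$, add $\lambda_ta_t^2$ to $h$, where $\lambda_t\ge0$ is the smallest number that makes (1) at most $\varepsilon^2$. Output the unbiased estimate of Section 3.3. Reset after the step if $\Pi=\sum_i\pi_i$ exceeds $\Lambda$. The error and memory bounds are immediate.

Fix a phase $I$. Let $p_i$ be the probability that the competitor holds row $i$ at some time in $I$. Then $\sum_ip_i\le k+m(I)$, and (11) holds for every $t\in I$.

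The derivative of $2\pi_i-\pi_i^2$ with respect to $h_i>0$ is $1/\pi_i-1$. As $\lambda_t$ rises to its chosen value, $\sum_i(2\pi_i-\pi_i^2)$ therefore grows at rate (1), which is at least $\varepsilon^2$. At the end of the phase, summing over tokens with $h_i>0$,
$$\sum_i(2\pi_i-\pi_i^2)\ge\varepsilon^2\sum_{t\in I}\lambda_t\ge\sum_ih_i(1/p_i-1)\ge\sum_i\pi_i^2(1/p_i-1).$$
It follows that $2\Pi\ge\sum_i\pi_i^2/p_i\ge\Pi^2/\sum_ip_i$, so $\Pi\le2(k+m(I))$.

The expected fetch count of the phase is $\Pi$. A completed phase has $\Pi>\Lambda$, and hence $\Pi(1-2k/\Lambda)\le2m(I)$. An unfinished phase costs at most $\Lambda$. Summing gives the bound.

**Lower bound.** Rank $n$ tokens uniformly at random, and let $D_j$ contain those of rank at most $j$. For $j=n,n-1,\dots,1$, give each token of $D_j$ weight $\varepsilon/\sqrt{j(j+1)}$. Put the remaining weight on one separate sink token.

A clairvoyant decoder keeps the sink and samples the token of rank $i$ once, independently with probability $1/(2i+1)$. Then (1) equals $\varepsilon^2$ at every step. Its expected cost is $M_n=\sum_{i\le n}1/(2i+1)$.

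For an online decoder, let $p_i$ be its holding probabilities at request $j$, given the requests so far. By (11), $\sum_{i\in D_j}1/p_i\le j(j+2)$. The average of $p_i$ over $D_j$ is therefore at least $1/(j+2)$. Given those requests, the token of rank $j$ is uniform in $D_j$, so it is held with probability at least $1/(j+2)$.

The online decoder thus holds at least $\sum_{j\le n}1/(j+2)=(2-o(1))M_n$ distinct rows in expectation. Choose $n$ so that this exceeds $(2-\delta)M_n$, and set $k=M_n+1$. Repeat the construction independently on disjoint blocks of tokens. As the number of blocks grows, the initially resident rows and any additive constant become negligible. ∎
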